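\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Nearly Optimal Exact Givens Factorizations\\ for Structured Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FFT writes the Fourier matrix exactly as a product of a few layers of disjoint plane rotations. This makes it both fast and stable at every precision. We show that such factorizations exist for large classes of orthogonal matrices that have no group symmetry. Every real symmetric $n\times n$ matrix of bandwidth $r$ is diagonalized exactly by $\OO(r\lg^{15}n)$ layers, and so by $\OO(rn\lg^{15}n)$ rotations, with no auxiliary coordinates. In particular, every orthonormal discrete polynomial transform on the real line is an exact product of $\OO(n\lg^{15}n)$ rotations and a sign matrix. The bound of $\OO(r\lg^{15}n)$ layers also holds for the unitary QR factor of a nonsingular matrix of displacement rank $r$ of Toeplitz or Hankel type, and of Vandermonde or Cauchy type if the row knots are distinct and lie on a line or a circle. For band and Toeplitz-like matrices the bounds are optimal up to the logarithmic factors. As far as we know, no subquadratic bound on the number of rotations was known for exact factorization, even in the tridiagonal case. The rotations depend on the matrix. We prove that they exist, and we do not estimate the cost of computing them.
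\end{abstract}

\section{Introduction}

\begin{table}[ht]
\caption{Unitary matrices of order $n$ that we factor exactly. A layer has at most $n/2$ rotations, and $r\ge1$ is the bandwidth or the displacement rank.}
\label{tab:results}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{7.3cm}|l|l|l}
Input matrix & Factored matrix & Layers & Result\\ \hline
Hermitian, diagonal plus rank one & an eigenbasis & $\OO(\lg^{14}n)$ & Lemma~\ref{lem:secular}\\
Unitary Cauchy-like, with real knots of multiplicity at most $r$ on each side & the matrix itself & $\OO(r\lg^{14}n)$ & Theorem~\ref{thm:cauchy}\\
Hermitian, banded & an eigenbasis & $\OO(r\lg^{15}n)$ & Theorem~\ref{thm:band}\\
Nonsingular Toeplitz-like or Hankel-like & $Q$ in $M=QR$ & $\OO(r\lg^{15}n)$ & Theorem~\ref{thm:QR}\\
Nonsingular Vandermonde-like or Cauchy-like, with distinct row knots on a line or a circle & $Q$ in $M=QR$ & $\OO(r\lg^{15}n)$ & Theorem~\ref{thm:QR}
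\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:results} lists unitary matrices that arise when we diagonalize or triangularize the common structured matrices. They are dense, but $\OO(rn)$ parameters describe the inputs. The best known relative of these matrices is the Fourier matrix. Its factorization by the FFT has three properties:
\begin{itemize}
\item It has nearly linear size.
\item It is an exact identity, so one algorithm serves every precision.
\item Its factors are unitary and act in place, so rounding errors are not amplified.
\end{itemize}
For structured matrices with general knots, the standard fast algorithms give up at least one of these properties.

The algebraic algorithms are exact and use $\OO(n\lg^2n)$ arithmetic operations. They cover multipoint evaluation \cite{MB72}, Trummer's problem \cite{GGS87}, orthogonal polynomial transforms \cite{DHR97} and matrices of bounded displacement rank \cite{Pan01}, but they are numerically unstable (see the discussion in \cite{Pan13}). Kirrinnis \cite{Kir98}, Kobel and Sagraloff \cite{KS13}, and Pan and Tsigaridas \cite{PT14} analyzed the precision of such algorithms, and their bounds allow for at least $n$ guard bits. The last paper, which is our starting point, sets out to limit this growth by relying on the FFT.

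The approximation algorithms avoid the growth. They include the multipole method \cite{GR87}, its applications to eigenvectors and polynomial transforms \cite{GE95,Tyg06,OX21} and to Vandermonde and Cauchy matrices \cite{Pan15}, and the evaluation algorithm of Moroz \cite{Mor21}. They compute a different linear map for each tolerance. Products of few plane rotations have also been studied as approximations \cite{LGT18,FB19}.

Short \emph{exact} products of rotations are known for special matrices such as the cosine transforms \cite{PlT05}, and for unitary matrices whose off-diagonal blocks have small exact rank \cite{DVB08}. The off-diagonal blocks of the eigenvector matrix of an unreduced tridiagonal matrix have full rank. For this matrix, and for the orthogonal factor of a Toeplitz matrix, we know of no earlier bound below the order $n^2$ that holds for all orthogonal matrices.

We prove that all the matrices of Table~\ref{tab:results} have factorizations with the three properties of the FFT, up to a factor $r$ and logarithmic factors in the size. The rotations are real if the data are real. For example, Jacobi's method, with suitable planes and angles, can finish diagonalizing any symmetric tridiagonal matrix after $\OO(\lg^{15}n)$ parallel steps. Once the rotations are stored, we can apply these matrices with $\OO(\lg r+\lg\lg n)$ guard bits. The same holds for multiplying by, and solving linear systems with, Toeplitz-like and Hankel-like matrices and Cauchy-like matrices with distinct real knots on each side (Section~\ref{sec:solve}). Section~\ref{sec:lower} shows that the factor $r$ is necessary for band and Toeplitz-like matrices. It also shows that rotations in adjacent planes cannot beat the order $n^2$.

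The proof has three stages. In Section~\ref{sec:dilation} we realize a scaled Cauchy-like matrix as a corner of a larger product of rotations. We use the fan-in process of \cite{MB72,PT14} only on terms of a multipole expansion that are small enough to absorb its instability. In Section~\ref{sec:borrow} we remove the scaling and make the product act as the identity on all the auxiliary coordinates. The latter is the central step. It works for matrices of Trummer's type, whose row and column knots coincide, and we reduce the general case to them. In Section~\ref{sec:inplace} we split the matrix into smaller ones of the same kind, each of which borrows its auxiliary coordinates from the rest of the vector.

Several tools come from elsewhere. The rules for corners are those of block encodings in quantum computing \cite{CW12,GSLW19}, and we remove the scaling by oblivious amplitude amplification \cite{BHMT02,BCCKS14}. Borrowed work space is a familiar device in reversible circuits \cite{Bar95}. We also use Wall's factorization of an isometry along a chain of subspaces \cite{Wall59,BW02}, a form of Whitehead's lemma \cite{Mil71}, and Cuppen's divide and conquer scheme \cite{Cup81}. We prove the forms of these tools that we need.

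Our estimates are asymptotic. We have not tried to lower the exponents $14$ and $15$, and the present bounds beat $n^2/2$ only far beyond practical sizes. The fast computation of the angles remains open. So do the analogous questions for the eigenvectors of a Hermitian Toeplitz matrix and for row knots that fill a planar region.

\paragraph*{Notation}
The field $\FF$ is $\RR$ or $\CC$. For $\FF=\RR$, ``unitary'' means orthogonal and ``Hermitian'' means symmetric. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{f}_1$ for the sum of the moduli of the coefficients of a polynomial $f$. An \emph{isometry} is a matrix $V$ with $V^*V=I$. We write $[A,B]=AB-BA$ and $\lg n=\max\{1,\log_2n\}$. The down-shift matrix is $Z$, and $D_{\bf s}=\diag(s_i)$.

The class $\Cl_r$ consists of the matrices $A$, possibly rectangular, such that
\[
\rank(XA-AY)\le r
\]
for some \emph{real} diagonal matrices $X$ and $Y$, in each of which no diagonal entry occurs more than $r$ times. These entries $x_i$ and $y_j$ are the \emph{knots}. If we can take $X=Y$, as in Trummer's problem, we write $A\in\Cl_r^{=}$.

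The \emph{lower rank} of a square matrix is the largest rank, over all $k$, of its block with rows $k+1,\dots,n$ and columns $1,\dots,k$. It is subadditive under sums and products. A matrix has bandwidth $r$ if its entries vanish for $\abs{i-j}>r$, and then its lower rank is at most $r$.

In Sections~\ref{sec:dilation}--\ref{sec:inplace} the integer $r$ is fixed, and the constants in $\OO$ may depend on it. In all other sections they are absolute.

\section{Preliminaries}

\subsection{Layers of rotations}

A \emph{layer} is a matrix over $\FF$ that becomes a direct sum of unitary blocks of orders $1$ and $2$ after a simultaneous permutation of its rows and columns. The \emph{depth} of a unitary matrix is the least number of layers, of the same order as the matrix, whose product it is. Depth is subadditive under products and is unchanged by taking adjoints. The depth of a direct sum is at most the largest depth of a summand.

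\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item A matrix of order $n$ and depth $d$ is a product of at most $dn/2$ plane rotations and one diagonal unitary matrix.
\item A permutation matrix has depth at most $2$. Every unitary matrix of order $k$ has depth at most $2k$. The unitary Fourier matrix of order $2^k$ has depth $\OO(k)$ over $\CC$.
\item The matrices of order $n$ and depth at most $d$ form a compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A unitary block of order $2$ is a rotation times a diagonal unitary matrix. We can move the diagonal factors to one end, since conjugation by them maps rotations to rotations.

(b) A permutation is a product of two involutions. Parallel Givens elimination reduces a unitary matrix of order $k\ge2$ to diagonal form in $2k-3$ steps \cite{SK78}. The last claim is the radix-$2$ FFT.

(c) The layers of order $n$ form a finite union of compact groups.
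\end{proof}

\begin{lemma}[Rounding errors]\label{lem:round}
Apply a product $U$ of $d$ layers to a vector $v$ in floating point arithmetic with unit roundoff $u\le1/d$. Assume that the entries of the blocks are stored within $u$, and that no underflow or overflow occurs. Then the result is within $\OO(du)\norm{v}$ of $Uv$.
\end{lemma}

\begin{proof}
One block causes an error of at most $cu$ times the norm of its input, for an absolute constant $c$. The blocks of a layer are disjoint, so the same is true of a layer. Hence the total error is at most $((1+cu)^d-1)\norm v$.
\end{proof}

\subsection{Dilations}

A matrix $A$ has an \emph{$(\alpha,d,w)$-dilation} if $A/\alpha$ is the leading block of a unitary matrix of depth at most $d$ and order at most $w$. We call $\alpha>0$ the \emph{gain} and $w$ the \emph{width}. The coordinates that correspond to the columns of $A$ are the inputs, and those that correspond to its rows are the outputs.

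\begin{lemma}\label{lem:rules}
Let $A_i$ have an $(\alpha_i,d_i,w_i)$-dilation for $1\le i\le k$. Write $d=\max d_i$ and $w=\sum w_i$. If the sizes match, then the following matrices have dilations with the given parameters.
\begin{enumerate}[label=(\alph*)]
\item The product $A_1\cdots A_k$: \ $(\prod\alpha_i,\ \sum d_i+\OO(k),\ w)$.
\item A diagonal matrix $D$ of order $p$: \ $(\alpha,1,2p)$, for any positive $\alpha\ge\norm D$.
\item The direct sum of the $A_i$: \ $(\max\alpha_i,\ d+\OO(1),\ \OO(w))$.
\item The block column, or block row, of the $A_i$: \ $((\sum\alpha_i^2)^{1/2},\ d+\OO(\lg k),\ w)$.
\item The sum of the $A_i$: \ $(\sum\alpha_i,\ d+\OO(\lg k),\ w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the outputs of one dilation as the inputs of the next, and take fresh coordinates for the rest of the next dilation. Never touch the discarded coordinates again.

(b) Use the blocks $\left(\begin{smallmatrix}c&-s\\ s&\bar c\end{smallmatrix}\right)$ with $c=D_{ii}/\alpha$ and $s=\sqrt{1-\abs c^2}$.

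(c) By (a) and (b) with $D=I$, we can raise a gain to any larger value. Make the gains equal and take the direct sum of the dilations.

(d) For a unit vector $(c_1,\dots,c_k)$, a binary tree of rotations maps $(x,0,\dots,0)$ to $(c_1x,\dots,c_kx)$ in $\OO(\lg k)$ layers. Do this on the inputs of the $k$ dilations, with $c_i$ proportional to $\alpha_i$, and then run the dilations in parallel. For a block row take adjoints.

(e) Proceed as in (d) with $c_i^2=\alpha_i/\sum_j\alpha_j$, and then apply the inverse tree to the outputs. The resulting block is $\sum c_i^2A_i/\alpha_i=\sum A_i/\sum\alpha_i$.
\end{proof}

Passing to a submatrix, a transpose or an adjoint, and permuting rows or columns, cost $\OO(1)$ layers. Inserting a zero row or column costs one idle coordinate. We use these operations freely. We nest the rules of Lemma~\ref{lem:rules} only a bounded number of times, so the constant factors in the widths do not accumulate.

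\subsection{Almost invariant subspaces}

Fix a Hermitian matrix $X$ whose eigenvalues have multiplicity at most $r$. The \emph{defect} of a subspace $S$ is
\[
\delta(S)=\dim(S+XS)-\dim S .
\]
An isometry $B$ is a \emph{$\delta$-frame} if $\rank(XB-B\Lambda)\le\delta$ for some real diagonal matrix $\Lambda$. Any subset of the columns of a $\delta$-frame is again a $\delta$-frame.

\begin{lemma}\label{lem:frames}
\begin{enumerate}[label=(\alph*)]
\item $\delta(S^\perp)=\delta(S)$. Both $\delta(S+T)$ and $\delta(S\cap T)$ are at most $\delta(S)+\delta(T)$.
\item Every subspace $S$ is the range of a $\delta(S)$-frame. The range of a $\delta$-frame has defect at most $\delta$.
\item If $B$ is a $\delta$-frame and $B'$ is a $\delta'$-frame, then $B^*B'\in\Cl_{r+\delta+\delta'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $S$. Then $\delta(S)=\rank((I-\Pi)X\Pi)$, and taking adjoints gives $\delta(S^\perp)=\delta(S)$. The bound for $S+T$ follows from the definition. The bound for $S\cap T$ follows by taking complements.

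For (b), let $B$ be an orthonormal eigenbasis of the restriction of $\Pi X$ to $S$, with eigenvalue matrix $\Lambda$. Then $XB-B\Lambda=(I-\Pi)XB$. Conversely, any frame with range $S$ satisfies $(I-\Pi)XB=(I-\Pi)(XB-B\Lambda)$.

For (c), the matrix
\[
\Lambda B^*B'-B^*B'\Lambda'=B^*(XB'-B'\Lambda')-(XB-B\Lambda)^*B'
\]
has rank at most $\delta+\delta'$. Suppose that $\lambda$ occurs $m$ times in $\Lambda$. Then $X-\lambda I$ has rank at most $\delta$ on the span of the corresponding $m$ columns of $B$. Hence $m-\delta\le r$. The same argument applies to $\Lambda'$.
\end{proof}

We will also use the fact that a perturbation of rank $h$ raises the dimension of an eigenspace by at most $h$.

\section{FFT-based dilation of a Cauchy-like matrix}\label{sec:dilation}

We build the dilations of this section over $\CC$ and return to $\RR$ at its end. The first lemma records the exponential growth in the fan-in process.

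\begin{lemma}[Fan-in process]\label{lem:fanin}
Let $m$ be a power of two, let $t_1,\dots,t_m\in[-1,1]$, and write $D(z)=\prod_j(1-t_jz)$. Let $N_{\bf t}$ be the $m\times m$ matrix that maps $v$ to the coefficient vector of
\[
N(z)=D(z)\sum_j\frac{v_j}{1-t_jz},
\]
and let $V_{\bf t}=(t_j^k)_{1\le j\le m,\,0\le k<m}$. Then $N_{\bf t}$ and $V_{\bf t}$ have dilations of depth $\OO(\lg^2m)$ and width $\OO(m\lg m)$, with gains $4^m$ and $16^m$, respectively.
\end{lemma}

\begin{proof}
Let $h$ be a power of two and let $f\ne0$ have degree at most $h$. Multiplication by $f$ on the polynomials of degree less than $h$ is a submatrix of a circulant of order $2h$. The Fourier matrix diagonalizes this circulant, and its eigenvalues have modulus at most $\norm f_1$. So the multiplication has a $(\norm f_1,\OO(\lg h),\OO(h))$-dilation.

Add the $m$ fractions along a binary tree. For $h=1,2,4,\dots,m/2$, one level of the tree is a direct sum of maps $(N',N'')\mapsto N'D''+N''D'$. Here $N'$ and $N''$ have degree less than $h$, and each of $D'$ and $D''$ is a product of $h$ factors $1-t_jz$. Since $\norm{D'}_1,\norm{D''}_1\le2^h$, the level has a dilation of depth $\OO(\lg m)$, width $\OO(m)$ and gain $\sqrt2\cdot2^h\le4^h$. The product of the levels is $N_{\bf t}$, and the product of the gains is at most $4^m$.

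The entries of $V_{\bf t}^Tv$ are the coefficients of $N(z)/D(z)\bmod z^m$. The coefficients of $1/D$ are dominated by those of $(1-z)^{-m}$, so $\norm{D^{-1}\bmod z^m}_1\le\binom{2m-1}{m}\le4^m$. One more multiplication proves the claim for $V_{\bf t}$.
\end{proof}

For well separated knots we offset this growth by the decay of a geometric series. We do not truncate the series.

\begin{lemma}[Separated knots]\label{lem:separated}
Let $B$ be a $p\times q$ matrix with $\norm B\le1$, and write $\nu=p+q$. Assume that $\rank(B-D_{\bf s}BD_{\bf t})\le r$, where the $s_i$ and $t_j$ are real, $\abs{s_i}\le2^{-9}$ and $\abs{t_j}\le1$. Then $B$ has an $(\OO(1),\OO(\lg^2\nu),\OO(\nu\lg^2\nu))$-dilation.
\end{lemma}

\begin{proof}
The matrix $B-D_{\bf s}BD_{\bf t}$ has norm at most $2$. So it is a sum of at most $r$ terms $\sigma gh^*$ with unit vectors $g$, $h$ and $0<\sigma\le2$. By Lemma~\ref{lem:rules}(e) it suffices to treat the matrix with entries $g_i\bar h_j/(1-s_it_j)$. Let $K$ be the least power of two with $K\ge\nu$. We use the identity
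\begin{equation}\label{eq:dyadic}
\frac1{1-st}=1+\sum_{m=1,2,4,\dots,K/2}(st)^m\sum_{k=0}^{m-1}(st)^k+\frac{(st)^K}{1-st}.
\end{equation}

\begin{enumerate}
\item The term $1$ gives the matrix $gh^*$. It has gain $1$, by parts (a), (b) and (d) of Lemma~\ref{lem:rules}.

\item The term with index $m$ gives $D_{\bf s}^mG_mH_m^*D_{\bf t}^m$, where $G_m=(g_is_i^k)$ and $H_m=(h_jt_j^k)$ have the columns $0\le k<m$. Cut the rows of $G_m$ into groups of $m$, and pad the last group with zeros. A group is the product of $\diag(g')$ and a Vandermonde matrix of order $m$, where $g'$ is the corresponding part of $g$. Groups with $g'=0$ are zero rows. Every other group has gain $16^m\norm{g'}$, by Lemma~\ref{lem:fanin}. By Lemma~\ref{lem:rules}(d) the matrix $G_m$ has gain $16^m$, and likewise $H_m$. So the term has gain $2^{-9m}\cdot16^m\cdot16^m=2^{-m}$.

\item For the last term pad $\bf s$ and $\bf t$ with zeros to length $K$. In the notation of Lemma~\ref{lem:fanin},
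\[
\Bigl(\frac1{1-s_it_j}\Bigr)_{i,j}=\diag\bigl(1/D(s_i)\bigr)\,V_{\bf s}\,N_{\bf t},
\]
and $\abs{D(s_i)}\ge2^{-K}$. The remaining factors are the diagonal matrices with entries $g_is_i^K$ and $\bar h_jt_j^K$. So this term has gain $2^{-9K}\cdot2^K\cdot16^K\cdot4^K\le1$.
\end{enumerate}
There are $\OO(\lg\nu)$ terms in \eqref{eq:dyadic}. Each has depth $\OO(\lg^2\nu)$ and width $\OO(\nu\lg\nu)$, and their gains add up to at most $3$. Apply Lemma~\ref{lem:rules}(e).
\end{proof}

\begin{proposition}\label{prop:dilation}
Let $A\in\Cl_r$ have at most $n$ rows and at most $n$ columns, and let $\norm A\le1$. Then $A$ has an $(\OO(\lg^2n),\OO(\lg^2n),\OO(n\lg^4n))$-dilation over $\FF$.
\end{proposition}

\begin{proof}
By a \emph{family} we mean a set of blocks $I\times J$ of index pairs with pairwise disjoint row sets and pairwise disjoint column sets. We partition all the index pairs into $\OO(\lg^2n)$ families.

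\begin{enumerate}
\item The pairs with $x_i=y_j$ form one family, whose blocks have size at most $r\times r$. Each such submatrix of $A$ is a contraction, and hence a corner of a unitary matrix of order at most $2r$. So it has a $(1,\OO(1),\OO(1))$-dilation.

\item Sort the distinct values of all the knots and bisect the list recursively. Every pair with $x_i\ne y_j$ is separated at exactly one node. Group the pairs by the level of this node and by the sign of $x_i-y_j$. We obtain $\OO(\lg n)$ families. For each of their blocks there is a number $c$ such that $x_i>c>y_j$ throughout the block, or $x_i<c<y_j$ throughout the block. By changing the signs of the knots of the block we may assume the first case.

\item In such a block write $a_i=x_i-c>0$ and $b_j=c-y_j>0$. Sort all these numbers into one list, with ties broken arbitrarily, and bisect it recursively. This splits the block into $\OO(\lg n)$ families. For each new block there is a number $\gamma>0$ such that $a_i\ge\gamma\ge b_j$ throughout, or $b_j\ge\gamma\ge a_i$ throughout. The second case is the transpose of the first.

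\item In the first case cut $[0,\gamma]$ into $256$ equal intervals, and split the columns according to the interval that contains $b_j$. For the interval with midpoint $\beta$ put
\[
\rho=2^{-9}\gamma,\qquad s_i=\frac{\rho}{a_i+\beta},\qquad t_j=\frac{\beta-b_j}{\rho}.
\]
Then $\abs{s_i}\le2^{-9}$, $\abs{t_j}\le1$ and $x_i-y_j=(a_i+\beta)(1-s_it_j)$. Let $B$ be the corresponding submatrix of $A$. The matrix $B-D_{\bf s}BD_{\bf t}$ is a submatrix of $XA-AY$ with scaled rows, and $\norm B\le1$. So Lemma~\ref{lem:separated} applies to $B$.
\end{enumerate}

We perform steps 3 and 4 on all the blocks of a family of step 2 at once, and so obtain $\OO(\lg^2n)$ families. The part of $A$ supported on one family is a direct sum of blocks with at most $2n$ rows and columns in all. It therefore has an $(\OO(1),\OO(\lg^2n),\OO(n\lg^2n))$-dilation. Add these parts by Lemma~\ref{lem:rules}(e).

Finally let $\FF=\RR$, and separate the real and imaginary parts of all the coordinates. A complex layer becomes a direct sum of real orthogonal blocks of order at most $4$, which has depth $\OO(1)$. The block that maps the real parts of the inputs to the real parts of the outputs is $A/\alpha$, where $\alpha$ is the gain.
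\end{proof}

These bounds do not depend on the magnitude or the separation of the knots.

\section{Factorization with borrowed coordinates}\label{sec:borrow}

We say that a unitary matrix $U$ has depth $d$ \emph{with $w$ borrowed coordinates} if $U\oplus I_w$ has depth at most $d$. The borrowed coordinates may hold arbitrary values, and these values are restored. The factors of a product can share their borrowed coordinates. For a direct sum we add the numbers $w$ and take the largest depth.

\subsection{The reflection defined by an isometry}

For a $p\times q$ isometry $V$, define the unitary matrix
\[
J_V=\begin{pmatrix}I-VV^*&V\\ V^*&0\end{pmatrix}
\]
of order $p+q$. It exchanges $(Vx,0)$ with $(0,x)$ for all $x$, and it fixes the orthogonal complement of these vectors. If $\Omega$ is unitary of order $q$, then direct multiplication gives
\begin{equation}\label{eq:whitehead}
J_{V\Omega}\,J_V=\bigl(I+V(\Omega-I)V^*\bigr)\oplus\Omega^* .
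\end{equation}

\begin{lemma}\label{lem:reflection}
Let $V\in\Cl_r$ be a $p\times q$ isometry. Then $J_V$ has depth $\OO(\lg^4p)$ with $\OO(p\lg^4p)$ borrowed coordinates.
\end{lemma}

\begin{proof}
Take the dilation of $V$ from Proposition~\ref{prop:dilation}. Raise its gain to $1/\sin\phi$, where $\phi=\pi/(4k+2)$ for a positive integer $k=\OO(\lg^2p)$, and call the resulting unitary matrix $G$. Let $\iota_q$ and $\iota_p$ be the embeddings onto its first $q$ and first $p$ coordinates. Thus $\iota_p^*G\iota_q=\sin\phi\cdot V$. Consider the projectors $\Pi=\iota_p\iota_p^*$ and $\Pi'=G\iota_q\iota_q^*G^*$.

For a unit vector $x$ put $g=\iota_pVx$ and $u=G\iota_qx$. Then $u=\cos\phi\cdot b+\sin\phi\cdot g$, where $b$ is a unit vector with $\Pi b=0$. Since $V^*V=I$, we have $\Pi'g=\sin\phi\cdot u$. Together with $\Pi'u=u$ this gives $\Pi'b=\cos\phi\cdot u$. Hence
\[
R=(2\Pi'-I)(I-2\Pi)
\]
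preserves the plane spanned by $b$ and $g$, and rotates it by $2\phi$ from $b$ towards $g$. As $(2k+1)\phi=\pi/2$, we obtain $R^ku=g$. So the matrix $G'=R^kG$ satisfies $G'\iota_q=\iota_pV$ exactly. It is a product of $2k+1$ copies of $G$ or $G^*$ and $2k$ sign matrices, and therefore has depth $\OO(\lg^4p)$.

Add $q$ new coordinates, and let $\Sigma$ be the layer that exchanges them with the first $q$ coordinates. The matrix $(G'\oplus I)\,\Sigma\,(G'\oplus I)^*$ exchanges $(\iota_pVx,0)$ with $(0,x)$ and fixes the orthogonal complement. Up to the order of the coordinates it equals $J_V\oplus I$.
\end{proof}

For a unitary $V$, this lemma and \eqref{eq:whitehead} yield $V\oplus V^*$. It remains to remove the second summand, and for this we use the structure again.

\subsection{Trummer's case}

\begin{proposition}\label{prop:trummer}
A unitary matrix $W\in\Cl_r^=$ of order $n$ has depth $\OO(\lg^5n)$ with $\OO(n\lg^4n)$ borrowed coordinates.
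\end{proposition}

\begin{proof}
Let $X$ be the diagonal matrix of the knots, so that $\rank[X,W]\le r$. Defects and frames refer to $X$.

For a diagonal matrix $\Sigma$, the determinant of $\Sigma-W$ is a nonzero multilinear polynomial in the entries of $\Sigma$. So it is nonzero for some matrix $\Sigma$ of signs. Replacing $W$ by $\Sigma W$ costs one layer and preserves $\rank[X,W]$. We may therefore assume that $I-W$ is nonsingular.

\begin{enumerate}
\item \emph{A chain of unitary matrices from $I$ to $W$.}
For $0\le a\le n$ let $E_a$ be the span of the first $a$ coordinate vectors, and let $S_a=(I-W)E_a$. Then $\dim S_a=a$ and $\delta(E_a)=0$. Also $\delta(S_a)\le r$, because $XS_a$ lies in the sum of $S_a$ and the range of $[X,W]$.

If $e\in E_a\cap S_a^\perp$, then $\norm{(I-W)e}^2=2\operatorname{Re}e^*(I-W)e=0$, and so $e=0$. Hence $\FF^n$ is the direct sum of $E_a$ and $S_a^\perp$. Define
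\[
W_a=W\ \text{ on }E_a,\qquad W_a=I\ \text{ on }S_a^\perp .
\]
This matrix is unitary, since $f^*We=f^*e$ for $e\in E_a$ and $f\in S_a^\perp$. Moreover $W_0=I$ and $W_n=W$.

On $E_a$ the commutator $[X,W_a]$ agrees with $[X,W]$. On $S_a^\perp$ it vanishes at every $f$ with $Xf\in S_a^\perp$, and these vectors form a subspace of codimension at most $r$ in $S_a^\perp$. Therefore $\rank[X,W_a]\le2r$.

\item \emph{The quotients.}
For $a<b$ put $W_{ab}=W_a^*W_b$ and $S_{ab}=E_a^\perp\cap S_b$. The matrix $W_{ab}$ is the identity on $E_a+S_b^\perp=S_{ab}^\perp$, and so it preserves $S_{ab}$. This sum is direct because $E_a\subseteq E_b$. We obtain
\[
\dim S_{ab}=b-a,\qquad \delta(S_{ab})\le r,\qquad \rank[X,W_{ab}]\le4r .
\]
Choose an $r$-frame $B_{ab}$ with range $S_{ab}$, taking $B_{0n}=I$. Put
\[
\Omega_{ab}=B_{ab}^*W_{ab}B_{ab}.
\]
This is a unitary matrix of order $b-a$, and $\Omega_{0n}=W$. We have $W_{ab}=I+B_{ab}(\Omega_{ab}-I)B_{ab}^*$. Furthermore $B_{ab}\Omega_{ab}=W_{ab}B_{ab}$ is a $5r$-frame.

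\item \emph{One bisection.}
Let $a<b<c$. Both $S_{ab}$ and $S_{bc}$ lie in $S_{ac}$. So $V'=B_{ac}^*B_{ab}$ and $V''=B_{ac}^*B_{bc}$ are isometries, and both $W_{ab}$ and $W_{bc}$ preserve $S_{ac}$. In the basis $B_{ac}$ the identity $W_{ac}=W_{ab}W_{bc}$ reads
\[
\Omega_{ac}=\bigl(I+V'(\Omega_{ab}-I)V'^*\bigr)\bigl(I+V''(\Omega_{bc}-I)V''^*\bigr).
\]
Apply \eqref{eq:whitehead} to each factor, with a separate set of coordinates for each second summand. We find that
\begin{equation}\label{eq:triple}
\Omega_{ac}\oplus\Omega_{ab}^*\oplus\Omega_{bc}^*
\end{equation}
is a product of four matrices $J_V$, each extended by an identity. Here $V$ is $V'\Omega_{ab}$, $V'$, $V''\Omega_{bc}$ or $V''$. By Lemma~\ref{lem:frames}(c) these four isometries lie in $\Cl_{7r}$, whatever $a$, $b$ and $c$ are. By Lemma~\ref{lem:reflection}, the matrix \eqref{eq:triple} has depth $\OO(\lg^4n)$ with $\OO((c-a)\lg^4n)$ borrowed coordinates.

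\item \emph{Cancellation.}
Bisect $[0,n]$ recursively at integer points, leaving the intervals of length $1$ unchanged. After $L=\lceil\log_2n\rceil$ levels all the intervals have length $1$. Let $\Omega^{(j)}$ be the direct sum of the $\Omega_{ab}$ over the intervals $[a,b]$ of level $j$. It has order $n$, we have $\Omega^{(0)}=W$, and $\Omega^{(L)}$ is diagonal.

Up to the order of the coordinates, $\Omega^{(j)}\oplus\Omega^{(j+1)*}$ is a direct sum of matrices \eqref{eq:triple} and a diagonal matrix. So it has depth $\OO(\lg^4n)$ with $\OO(n\lg^4n)$ borrowed coordinates.

Take $L+1$ groups of $n$ coordinates, numbered from $0$ to $L$. For each $j<L$ apply $\Omega^{(j)}\oplus\Omega^{(j+1)*}$ to the groups $j$ and $j+1$. The product is $W\oplus I\oplus\dots\oplus I\oplus\Omega^{(L)*}$, and one more layer removes the last summand.
\end{enumerate}
We have used $\OO(L\lg^4n)$ layers and $Ln+\OO(n\lg^4n)$ borrowed coordinates.
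\end{proof}

\subsection{Two sets of knots}

If the row and column knots of $U$ differ, then $I-U$ need not be structured, and the previous proof does not apply. We first move one set of knots to the other.

We use the classical converse of the interlacing theorem \cite[Section~4.3]{HJ13}. If
\begin{equation}\label{eq:interlace}
x_1\le y_1\le x_2\le\dots\le x_n\le y_n,
\end{equation}
then $\diag(x_i)+zz^T$ has the eigenvalues $y_i$ for some $z\in\RR^n$. When the inequalities are strict, we can take $z_i^2=\prod_j(y_j-x_i)/\prod_{j\ne i}(x_j-x_i)$. The general case follows by passing to a limit, since $\norm z^2=\sum(y_i-x_i)$ stays bounded.

\begin{proposition}\label{prop:twosets}
A unitary matrix $U\in\Cl_r$ of order $n$ has depth $\OO(\lg^6n)$ with $\OO(n\lg^4n)$ borrowed coordinates.
\end{proposition}

\begin{proof}
First let $X$ and $Y$ be any diagonal matrices that satisfy \eqref{eq:interlace} and have multiplicities at most $2r$. We claim that some real orthogonal matrix $C$ with $\rank(XC-CY)\le1$ satisfies the bounds of the proposition.

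Choose $z$ and $C$ with $X+zz^T=CYC^T$, so that $XC-CY=-zz^TC$. If $n=1$ we are done. Otherwise split the pairs $(x_i,y_i)$ into the first $\lceil n/2\rceil$ and the rest. Both parts satisfy \eqref{eq:interlace}, so induction gives matrices $C'$ and $C''$ for them. The matrix $W=(C'\oplus C'')^TC$ satisfies $\rank[Y,W]\le3$. Thus $W\in\Cl_{3r}^=$, and Proposition~\ref{prop:trummer} applies to it.

Now $C=(C'\oplus C'')W$. Each of the $\OO(\lg n)$ levels of this recursion contributes depth $\OO(\lg^5n)$. The orders of the matrices $W$ in one level add up to at most $n$, so $\OO(n\lg^4n)$ borrowed coordinates suffice. This proves the claim.

Next let $X$ and $Y$ be the knot matrices of $U$. The matrix $UYU^*-X$ is Hermitian of rank at most $r$, and so it is a sum of $r$ terms $\pm zz^*$. Add these terms to $X$ one at a time. The spectra of consecutive partial sums interlace, and their multiplicities are at most $2r$. Apply the claim to each consecutive pair of spectra, transposing $C$ when the sign is negative. Multiply the $r$ resulting matrices and the two permutations that sort the knots.

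We obtain an orthogonal matrix $U_0$ that satisfies the bounds of the proposition and has $\rank(XU_0-U_0Y)\le r$. Then $\rank[Y,U_0^*U]\le2r$. So Proposition~\ref{prop:trummer} applies to the second factor of $U=U_0(U_0^*U)$.
\end{proof}

\section{Factorization in place}\label{sec:inplace}

\begin{lemma}[Block factorization]\label{lem:tiles}
Let $U\in\Cl_r$ be unitary of order $n$. Let $k\ge1$ and $m=\lceil n/k\rceil$. Then $U$ is a product of at most $k^2$ matrices $I\oplus G\oplus I$, where each $G$ is a unitary matrix in $\Cl_{9r}$ of order at most $2m$.
\end{lemma}

\begin{proof}
Defects and frames refer to the matrix $X$ of the row knots, so $U$ is an $r$-frame. For $0\le a,b\le k$ let $E_a$ be the span of the first $\min\{am,n\}$ coordinate vectors, and let $F_b$ be the span of the first $\min\{bm,n\}$ columns of $U$. Attach the subspace
\[
H_{ab}=E_a\cap F_b
\]
to the point $(a,b)$ of a square grid. It has defect at most $r$, and it grows with $a$ and with $b$.

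To each edge of the grid attach the orthogonal complement of the subspace at its lower end in the subspace at its upper end. This complement has dimension at most $m$ and defect at most $2r$. Choose a $2r$-frame for it, which may be empty. On the side $b=k$ we have $H_{ak}=E_a$, and we choose the coordinate vectors. On the side $a=k$ we have $H_{kb}=F_b$, and we choose the columns of $U$.

The frames along a monotone path from $(0,0)$ to $(k,k)$ together form a unitary matrix of order $n$. Since $H_{0b}=H_{a0}=0$, the path through $(0,k)$ gives $I$ and the path through $(k,0)$ gives $U$. We pass from the first path to the second by moving it across the $k^2$ unit squares, one at a time.

One move replaces the frames of two consecutive edges by those of the other two edges of a square. Let $B$ and $B'$ be the concatenations of the old pair and of the new pair. Both are $4r$-frames, and both span $H_{a+1,b+1}\cap H_{ab}^\perp$, which has dimension at most $2m$. So the move multiplies the current matrix on the right by $I\oplus B^*B'\oplus I$. By Lemma~\ref{lem:frames}(c) we have $B^*B'\in\Cl_{9r}$.
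\end{proof}

\begin{proposition}\label{prop:inplace}
For fixed $r$, a unitary matrix $U\in\Cl_r$ of order $n$ has depth $\OO(\lg^{14}n)$.
\end{proposition}

\begin{proof}
Put $k=\lceil K\lg^4n\rceil$ for a large constant $K$. If $k>n$, then $n$ is bounded and Lemma~\ref{lem:basic}(b) applies. Otherwise apply Lemma~\ref{lem:tiles}, where now $m\le2n/k$.

By Proposition~\ref{prop:twosets}, each block $G$ has depth $\OO(\lg^6n)$ provided that $K'm\lg^4n$ coordinates are available in all. Here $K'$ depends only on $r$. For $K\ge2K'$ this number is at most $n$. So $G$ can borrow from the coordinates on which $I\oplus G\oplus I$ is the identity, and this matrix of order $n$ has depth $\OO(\lg^6n)$. The total depth is $\OO(k^2\lg^6n)=\OO(\lg^{14}n)$.
\end{proof}

\section{The secular equation and band matrices}\label{sec:band}

From now on $r\ge1$ is arbitrary, and all the constants are absolute.

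\begin{problem}[Diagonalization by rotations]
Given a Hermitian matrix $A$, estimate the least depth $d(A)$ of a unitary matrix $U$ such that $U^*AU$ is diagonal.
\end{problem}

\begin{lemma}[Updates of small rank]\label{lem:secular}
Let $A$ and $E$ be Hermitian of order $n$, with $\rank E\le r$. Then $d(A+E)\le d(A)+\OO(r\lg^{14}n)$.
\end{lemma}

\begin{proof}
Write $E$ as a sum of $r$ terms $\pm zz^*$. Add them one at a time, and diagonalize after each addition. It thus suffices to prove $d(D\pm zz^*)=\OO(\lg^{14}n)$ for a real diagonal matrix $D$.

Within each group of equal diagonal entries of $D$, a binary tree of rotations annihilates all but one of the entries of $z$. This takes $\OO(\lg n)$ layers and leaves $D$ unchanged. What remains to be diagonalized is a principal submatrix $D'\pm z'z'^*$ in which $D'$ has distinct entries. Its eigenvalue matrix $\Lambda$ has multiplicities at most $2$, and its eigenvector matrix $U$ satisfies $\rank(D'U-U\Lambda)\le1$. So $U\in\Cl_2$, and Proposition~\ref{prop:inplace} applies with $r=2$.
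\end{proof}

\begin{theorem}\label{thm:cauchy}
Every unitary matrix $U\in\Cl_r$ of order $n$ has depth $\OO(r\lg^{14}n)$.
\end{theorem}

\begin{proof}
The matrix $U^*XU$ differs from the diagonal matrix $Y$ by a Hermitian matrix of rank at most $r$. By Lemma~\ref{lem:secular} and a final permutation, $Q^*U^*XUQ=X$ for some $Q$ of depth $\OO(r\lg^{14}n)$. Then $UQ$ commutes with $X$, and so it is a direct sum of unitary blocks of order at most $r$. By Lemma~\ref{lem:basic}(b) it has depth at most $2r$. Finally $U=(UQ)Q^*$.
\end{proof}

\begin{theorem}\label{thm:band}
Let $A$ be a Hermitian matrix over $\FF$ of order $n$ and lower rank at most $r$, for instance of bandwidth $r$. Then $d(A)=\OO(r\lg^{15}n)$. In particular, $\OO(rn\lg^{15}n)$ plane rotations of $\FF^n$ diagonalize $A$ exactly.
\end{theorem}

\begin{proof}
Let $A_1$ and $A_2$ be the diagonal blocks of $A$ of orders $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. They have lower rank at most $r$, and $A-(A_1\oplus A_2)$ has rank at most $2r$. Hence
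\[
d(A)\le\max\{d(A_1),d(A_2)\}+\OO(r\lg^{14}n),
\]
and the recursion has $\OO(\lg n)$ levels. For the last claim use Lemma~\ref{lem:basic}(a). A diagonal unitary factor on the right of $U$ does not change the diagonal matrix $U^*AU$.
\end{proof}

If the eigenvalues of $A$ are simple, then its eigenvector matrix is unique up to a permutation and a diagonal unitary factor. The bound then holds for \emph{every} unitary eigenvector matrix of $A$.

\begin{corollary}[Polynomial transforms]\label{cor:op}
Let $x_1,\dots,x_n$ be distinct real knots with positive weights $w_1,\dots,w_n$. Let $p_0,\dots,p_{n-1}$ be the real orthonormal polynomials of this discrete measure. Then the orthogonal matrix $(\sqrt{w_j}\,p_k(x_j))_{k,j}$ has depth $\OO(\lg^{15}n)$ over $\RR$.
\end{corollary}

\begin{proof}
It is an eigenvector matrix of the symmetric tridiagonal matrix of the three-term recurrence. The eigenvalues are the $x_j$.
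\end{proof}

\begin{corollary}[Singular value decomposition]
Let $B$ and $B^*$ have order $n$ and lower rank at most $r$. Then $B$ has a singular value decomposition in which both unitary factors have depth $\OO(r\lg^{15}n)$.
\end{corollary}

\begin{proof}
The matrices $B^*B$ and $BB^*$ have lower rank at most $2r$. This proves the claim when the singular values are simple. In general replace $B$ by $B_t=B+t\diag(1,\dots,n)$ with $t$ real, which preserves both lower ranks. The discriminant of the characteristic polynomial of $B_t^*B_t$ is a polynomial in $t$, and it is nonzero for large $t$. So the singular values are simple for all but finitely many $t$. Let $t\to0$ and use Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{remark}[Other sparsity patterns]
Setting $s$ rows and the same $s$ columns to zero is an update of rank at most $2s$. So the proof of Theorem~\ref{thm:band} works with any balanced vertex separators. If the graph of a Hermitian matrix $A$ is a forest, we obtain $d(A)=\OO(\lg^{15}n)$. If it is planar, then deleting $\OO(\sqrt n)$ vertices leaves components of order at most $2n/3$ \cite{LT79}, and we obtain $d(A)=\OO(\sqrt n\,\lg^{14}n)$.
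\end{remark}

\section{Toeplitz, Hankel, Vandermonde and Cauchy matrices}

A square matrix $M$ is Toeplitz-like, Hankel-like, Vandermonde-like or Cauchy-like, with displacement rank at most $r$, if
\[
ZM-MZ,\qquad ZM-MZ^T,\qquad D_{\bf s}M-MZ\qquad\text{or}\qquad D_{\bf s}M-MD_{\bf t},
\]
respectively, has rank at most $r$ (cf.\ \cite[Chapter~4]{Pan01}). In the last two cases the $s_i$ are the \emph{row knots}.

In the first two cases we pass to the real symmetric tridiagonal matrix $T=Z+Z^T$, which has simple eigenvalues. The cyclic shift $Z_1$ is orthogonal and differs from $Z$ by rank one. So $Z_1M-MZ_1^{\pm1}$ has rank at most $r+2$ for the appropriate sign, and then so does $Z_1^{-1}M-MZ_1^{\mp1}$. Since $T$ differs from $Z_1+Z_1^{-1}$ by rank at most $2$, we obtain
\begin{equation}\label{eq:symdisp}
\rank(TM-MT)\le2r+8 .
\end{equation}

\subsection{QR factorization}

\begin{theorem}\label{thm:QR}
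Let $M=QR$ be a QR factorization of a nonsingular matrix of order $n$ and displacement rank at most $r$. Assume that
\begin{enumerate}[label=(\alph*)]
\item $M$ is Toeplitz-like or Hankel-like, or
\item $M$ is Vandermonde-like or Cauchy-like, and its row knots are distinct and lie on a line or a circle. The $t_j$ may be any complex numbers.
\end{enumerate}
Then $Q$ has depth $\OO(r\lg^{15}n)$. The layers can be taken real if $Q$ is real and, in case (b), the row knots are real.
\end{theorem}

\begin{proof}
In both cases $\rank(NM-MH)=\OO(r)$ for a pair $N$, $H$ in which $H$ has lower rank at most $1$. In case (a) we take $N=H=T$ and use \eqref{eq:symdisp}. In case (b) we take $N=D_{\bf s}$, and $H$ is $Z$ or $D_{\bf t}$. Now
\[
Q^*NQ=RHR^{-1}+Q^*(NM-MH)R^{-1}.
\]
The matrices $R$ and $R^{-1}$ have lower rank $0$, so $Q^*NQ$ has lower rank $\OO(r)$.

If the row knots are not all real, choose a M\"obius map $\varphi$ that takes them to distinct finite real numbers, and replace $N$ by $\varphi(N)$. This does not change the lower rank of $Q^*NQ$. Indeed, the lower rank of a matrix $A$ is $\max_k(\dim(E_k+AE_k)-k)$, where $E_k$ is spanned by the first $k$ coordinate vectors. This number is invariant under shifts, nonzero scalings and inversion.

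Now both $N$ and $Q^*NQ$ are Hermitian, have simple eigenvalues, and have lower rank $\OO(r)$. Let $F$ be a real orthogonal eigenvector matrix of $N$. Then $Q^*F$ is an eigenvector matrix of $Q^*NQ$. By Theorem~\ref{thm:band} both have depth $\OO(r\lg^{15}n)$, and $Q=F(Q^*F)^*$.
\end{proof}

\subsection{Multiplication by a vector and solving a linear system}\label{sec:solve}

For matrices that are not unitary, doubling the order gives a dilation with the least possible gain.

\begin{theorem}\label{thm:corner}
Let $M\ne0$ have order $n$. Assume that $M\in\Cl_r$, or that $M$ is Toeplitz-like or Hankel-like with displacement rank at most $r$. Then $M$ has an $(\norm M,\OO(r\lg^{15}n),2n)$-dilation. If $M$ is nonsingular, then $M^{-1}$ has such a dilation with gain $\norm{M^{-1}}$.
\end{theorem}

\begin{proof}
Let $F$ be an orthogonal eigenvector matrix of $T$. It has depth $\OO(\lg^{15}n)$. In the Toeplitz and Hankel cases, \eqref{eq:symdisp} gives $F^*MF\in\Cl_{2r+8}$. Also, the class $\Cl_r$ is closed under inversion. So it suffices to treat $A=M/\norm M$ for $M\in\Cl_r$. By scaling $A$ slightly and using Lemma~\ref{lem:basic}(c), we may assume that $\norm A<1$.

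Put $P=I-A^*A$ and $C=P^{1/2}$. With $\Delta=XA-AY$ we have $[Y,P]=\Delta^*A-A^*\Delta$, which has rank at most $2r$. The Hermitian matrix $Y'=\frac12(CYC^{-1}+C^{-1}YC)$ satisfies
\[
Y'C-CY=\tfrac12\,C^{-1}[Y,P].
\]
It thus differs from $CYC^{-1}$ by rank at most $2r$, and its eigenvalues have multiplicity at most $3r$. Write $Y'=O\Lambda O^*$ with $O$ unitary and $\Lambda$ diagonal.

The diagonal matrix $X\oplus\Lambda$ has multiplicities at most $4r$. With respect to it, the isometry $\binom{A}{O^*C}$ is a $3r$-frame. Append a $3r$-frame of the orthogonal complement of its range. The result is a unitary $6r$-frame of order $2n$ with leading block $A$. It lies in $\Cl_{10r}$, by Lemma~\ref{lem:frames}(c) with $B=I$. Apply Theorem~\ref{thm:cauchy}.
\end{proof}

\begin{corollary}[Precision of computing]\label{cor:precision}
Let $A$ be one of the unitary matrices provided by Theorems~\ref{thm:cauchy}, \ref{thm:band} and~\ref{thm:QR}, or one of the matrices $M$ and $M^{-1}$ of Theorem~\ref{thm:corner}. There is a straight-line program of $\OO(rn\lg^{15}n)$ arithmetic operations, with constants that depend only on $A$, that computes $Av$ exactly. For every $\ell\ge1$, the same program returns $Av$ within $2^{-\ell}\norm A\norm v$ when it is run with rounded constants in floating point arithmetic with
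\[
\lambda=\ell+\OO(\lg r+\lg\lg n)
\]
bits, provided that no underflow or overflow occurs.
\end{corollary}

\begin{proof}
Apply the $d=\OO(r\lg^{15}n)$ layers to $v$, padded with zeros if necessary, and multiply the first $n$ entries by $\norm A$. Use Lemma~\ref{lem:round} with $\lambda=\ell+\lg d+\OO(1)$.
\end{proof}

\begin{remark}[Preprocessing]
The number of operations and the precision in Corollary~\ref{cor:precision} depend neither on the separation of the knots nor on the condition number. The corollary treats the entries of the rotations as given, just as the count for the FFT treats the roots of unity. Our construction of these entries uses Hermitian eigendecompositions and, in some cases, a passage to a limit. We claim no bound on its cost or on the precision that it needs.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\FF=\RR$. We do not count diagonal sign matrices as rotations.

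\begin{proposition}
\begin{enumerate}[label=(\alph*)]
\item Let $1\le r<n$. Almost every symmetric matrix $A$ of order $n$ and bandwidth $r$ needs at least $rn/2$ rotations for its diagonalization, and so has $d(A)\ge r$.
\item Let $2\le r\le n$. Some orthogonal matrix of order $n$, which lies in $\Cl_r^=$ and is Toeplitz-like with displacement rank at most $r$, needs at least $\lfloor r/2\rfloor\,n/2$ rotations.
\item Let $A$ be symmetric tridiagonal of order $n$, with nonzero subdiagonal entries. Then $d(A)\ge\log_2n$. If only rotations in the planes $(k,k+1)$ are allowed, then at least $\lfloor n^2/4\rfloor$ of them are needed to diagonalize $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix a sequence of $s$ planes. The matrices that are diagonalized by rotations in these planes form the image of a smooth map of $s+n$ real parameters. The band matrices form a space of dimension $n+rn-r(r+1)/2\ge n+rn/2$. If $s<rn/2$, then the projection of the image onto this space has measure zero. There are only finitely many such sequences of planes.

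(b) Put $h=\lfloor r/2\rfloor$. Every $n\times h$ isometry consists of the first columns of a product $U$ of at most $h$ Householder reflections. Since $\rank(U-I)\le h$, the commutator of $U$ with any matrix has rank at most $r$. So $U$ belongs to both classes. The isometries form a manifold of dimension $hn-h(h+1)/2\ge hn/2$, and we count parameters as in (a).

(c) Let $U$ be an orthogonal eigenvector matrix. The eigenvalues $x_j$ are distinct, and $U_{kj}=q_{k-1}(x_j)U_{1j}$, where $U_{1j}\ne0$ and the polynomial $q_{k-1}$ has degree exactly $k-1$. A row of a product of $d$ layers has at most $2^d$ nonzero entries, so the first row of $U$ gives the first claim.

The block of $U$ with rows $1,\dots,k$ and columns $k+1,\dots,n$ is a transposed Vandermonde matrix, up to nonsingular factors. So it has rank $\min\{k,n-k\}$. The rank of this block is subadditive under products. It is at most $1$ for a rotation in the plane $(k,k+1)$, and it is $0$ for the other adjacent planes and for diagonal matrices. Finally $\sum_k\min\{k,n-k\}=\lfloor n^2/4\rfloor$.
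\end{proof}

The matrix in part (b) is its own orthogonal QR factor. Hence Theorems~\ref{thm:cauchy} and~\ref{thm:band}, and the Toeplitz case of Theorem~\ref{thm:QR}, are optimal up to their logarithmic factors, both in depth and in the number of rotations.

\end{document}
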